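# What Is an Auxiliary Network Worth When It Depends on the Returns? Minimax Bounds for Sparse Gaussian Covariance Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract:** Networks built from news or analyst reports are used to guide the estimation of large covariance matrices, but they may have been shaped by the returns in the estimation sample. We determine what this dependence costs. The returns are $T$ independent Gaussian vectors of dimension $N$. Their covariance matrix has bounded norm and is supported on a latent graph of maximum degree $s$, where $\log N\lesssim s\le N/2$. The network entries, binary or weighted, are independent across pairs, with one known distribution on links and another on non-links. Their joint law with the returns is unknown. Up to a factor $\log N$, the minimax operator-norm error depends on the network through two numbers: its $R^2$ as a predictor of the links, and its *leakage* $\iota$, the information per asset that it shares with the sample. When $\log N\le\iota\le sR^2(1-R^2)$, the bounds match up to constants. A weighted thresholding estimator attains the upper bound without knowing $\iota$. For $s\le N^{1/10}$ and $s\log N\le\sqrt T$, we also show that no data-driven safeguard can both exploit a perfect network and remain harmless when the network may be derived from the returns.

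**Keywords:** Auxiliary network information; endogeneity; high-dimensional covariance matrix; minimax rate; thresholding

**JEL Classification:** C13, C55, C58

## 1 Introduction

Suppose that $N$ asset returns are observed over $T$ periods and that each asset is correlated with at most $s$ others. In the very sparse regime, the best operator-norm error attainable from the returns alone is of order $s\sqrt{\log N/T}$ (Bickel and Levina, 2008; Cai and Zhou, 2012). If the correlated pairs are known, the error falls to $\sqrt{s/T}$ up to logarithms (Levina and Vershynin, 2012). Ge, Li, Linton, Liu and Su (2026) propose to locate these pairs with an auxiliary network, such as news co-mentions or shared analysts, and ask whether such information should be used. Their thresholding bound has leading term $s\sqrt{\log N/T}$. It therefore leaves open how much of the possible gain a noisy network delivers.

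Their setting raises a further issue. Their conditions restrict the error probabilities of the network but do not require it to be independent of the returns, and in their application the two datasets cover overlapping periods. A journalist may mention two firms together because their prices happened to move together. The false links are then not placed at random: they point to the sampling noise. This paper asks what a network is worth when that can happen.

The answer involves two numbers. The first is the $R^2$ of the best prediction of a link from its network entry. The second is the leakage $\iota$, which is $0$ under independence and $\infty$ when the dependence is unrestricted. Define

$$
\Psi=\min\left\{1,\ \sqrt{\frac sT}+\frac1{\sqrt T}\min\left(\sqrt{s(1+\iota)\frac{1-R^2}{R^2}},\ \ s(1-R^2),\ \ \sqrt N\right)\right\}. \tag{1}
$$

We assume independent Gaussian returns, a covariance matrix of bounded norm, and $\log N\lesssim s\le N/2$. The first two results below also assume that network entries are independent across pairs, with known distributions on links and on non-links.

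First, the minimax error lies between $c\Psi$ and $C\Psi\log N$ for every such network distribution, every leakage and every sample size. It is of order $\Psi$ exactly when $\log N\le\iota\le sR^2(1-R^2)$. An independent network can thus help even when its $R^2$ tends to zero, and leakage multiplies the cost of its mistakes by $\sqrt{1+\iota}$ until that cost saturates.

Second, unrestricted dependence can remove the whole gain. Consider a binary network that contains every true link and about $s$ false links per asset. Suppose that $s\le\min(N,T)^{1/2-\zeta}$ for some $\zeta>0$ and that $N$ is polynomial in $T$. If the network is independent of the returns, the minimax error is $O(\sqrt{s\log N/T})$. If it has exactly the same distribution but may depend on the returns, the minimax error is of order $s\sqrt{\log N/T}$, as if there were no network.

Third, dependence cannot always be detected from the data. For $s\le N^{1/10}$ and $s\log N\le\sqrt T$, we manufacture a network from pure noise that is indistinguishable from the true network of a correlated market. Any estimator that gains from perfect networks then loses a factor of order $s$ against plain thresholding.

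**Related literature.** Fan, Furger and Xiu (2016) use industry classifications as a known support. Levina and Vershynin (2012) and Chen, Gittens and Tropp (2012) study sample covariance matrices under a mask that does not depend on the sample. Bhattacharyya et al. (2024) learn a Gaussian distribution from samples and an imperfect guess of its parameters. The square-root relation between information and selection bias is due to Russo and Zou (2020), and the transfer of tail bounds under an information constraint follows Dwork et al. (2015). De Oliveira, Ishii and Lin (2021) study decisions based on sources with known marginal laws and an unknown joint law. To our knowledge, no minimax bound for covariance estimation with a sample-dependent network has appeared. Our lower bound uses the device of one unknown bit per asset from Cai and Zhou (2012). Its new ingredient is a coupling that hides these bits while preserving the laws of both datasets exactly.

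Section 2 defines the two characteristics of a network, and Section 3 constructs the estimators. Section 4 states the assumptions and results, and Section 5 concludes. All proofs are in the Appendix.

**Notation:** $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ is the Frobenius norm, $\circ$ is the entrywise product and $\mathbf I$ is the identity. We write $\chi^2(P\|Q)=\int (dP/dQ-1)^2dQ$ and $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$, and $\mathrm{MI}$ for mutual information. Unless stated otherwise, the constants $c,C$ and those implicit in $\asymp$ depend only on the bound $M$ for $\|\Sigma\|$.

## 2 Covariance Matrix and Network Information

### 2.1 Latent Network Structure

The returns $X=(X_1,\dots,X_T)$ have mean zero and covariance matrix $\Sigma=[\sigma_{ij}]$. Write $S=T^{-1}\sum_tX_tX_t^\intercal$. The latent network is a graph on the assets, with adjacency matrix $L$, such that $\sigma_{ij}=0$ whenever $i\ne j$ and $L_{ij}=0$. It plays the role of the Location Indicator Matrix of Ge et al. (2026) at threshold zero.

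### 2.2 Auxiliary Network Information

For every pair of assets we observe $A_{ij}=A_{ji}$ in a countable set. This may be an indicator, a co-mention count, or a vector of counts from several sources. Its distribution is $Q_1$ if $L_{ij}=1$ and $Q_0$ otherwise.

**Definition 1 (Quality).** Let $\epsilon=s/N$, $\bar Q=\epsilon Q_1+(1-\epsilon)Q_0$ and $p(a)=\epsilon Q_1(a)/\bar Q(a)$. Set

$$
R^2=\frac{\operatorname{Var}_{\bar Q}(p)}{\epsilon(1-\epsilon)},\qquad m=s(1-R^2),\qquad v=\frac{s(1-R^2)}{R^2}.
$$

Here $p(a)$ is the posterior probability of a link when the prior probability is $\epsilon$, and $R^2$ is the share of the variance of the link indicator that the network explains. For a sparse binary network that does much better than chance, $R^2$ is approximately precision times recall. We set $v=\infty$ when $R^2=0$.

### 2.3 Dependence on the Returns

For a set $\mathcal J$ of assets, let $A_{\mathcal J}=(A_{ij})_{i,j\in\mathcal J}$.

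**Definition 2 (Leakage).** For fixed $(\Sigma,L)$, the network has leakage at most $\iota\in[0,\infty]$ if

$$
\log\left\{1+\chi^2\left(P_{X,A_{\mathcal J}}\,\|\,P_X\otimes P_{A_{\mathcal J}}\right)\right\}\le\iota\,|\mathcal J|\qquad\text{for every nonempty }\mathcal J .
$$

**Remark:** Since $(\Sigma,L)$ is fixed, leakage measures dependence on the sampling noise, not on the true covariances. As an example, suppose that each asset has a summary of the sample taking $K$ values, and that given $X$ the law of $A_{\mathcal J}$ depends only on the summaries of the assets in $\mathcal J$. Then $1+\chi^2\le K^{|\mathcal J|}$, so the leakage is at most $\log K$. The condition covers all subsets because a small group of assets can determine the operator norm.

## 3 Network-Guided Estimators

### 3.1 Weighted Thresholding

Let $\tau=C\sqrt{\log N/T}$ with $C$ large. Let $\operatorname{clip}(x)$ be the projection of $x$ onto $[-\tau,\tau]$, so that $\operatorname{soft}(x)=x-\operatorname{clip}(x)$ is soft thresholding. For a real weight function $\omega$, let $\widehat\Sigma^\omega$ have diagonal entries $S_{ii}$ and off-diagonal entries

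$$
\omega(A_{ij})\,S_{ij}+\{1-\omega(A_{ij})\}\operatorname{soft}(S_{ij}). \tag{2}
$$

With weights in $\{0,1\}$, this is the Network-Guided Thresholding rule of Ge et al. (2026), applied to covariances. We use two other choices: the *posterior weights* $p$, and, when $R^2>0$, the *calibrated weights*

$$
w=\epsilon+\frac{p-\epsilon}{R^2}.
$$

The calibrated weights satisfy $E\,w(A_{ij})=L_{ij}$, in the spirit of Horvitz and Thompson (1952). They may exceed one, so that detected links make up for missed ones. Their range $b=\sup w-\inf w$ is at most $1/R^2$.

The error bounds for the two choices will be

$$
\rho_p=\sqrt{\frac sT}+\left(m+\sqrt{\log N}\right)\sqrt{\frac{\log N}T},\qquad
\rho_w=\sqrt{\frac sT}+\sqrt{\frac{(v+b^2\log N)(\iota+\log N)}T}.
$$

### 3.2 Unknown Leakage

Let $\rho=\min\{1,\sqrt{N/T},\rho_p\}$. Let $\widehat\Sigma^{\rm safe}$ be $0$, $S$ or $\widehat\Sigma^p$ according to which of the three terms is smallest, with ties resolved in that order. For a large constant $C_1$, define

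$$
\widehat\Sigma^*=\begin{cases}\widehat\Sigma^w,&\text{if }\|\widehat\Sigma^w-\widehat\Sigma^{\rm safe}\|\le2C_1\rho,\\ \widehat\Sigma^{\rm safe},&\text{otherwise.}\end{cases}
$$

If $R^2=0$, set $\widehat\Sigma^*=\widehat\Sigma^{\rm safe}$ and $\rho_w=\infty$. The estimator uses $(s,M,Q_0,Q_1)$ but not $\iota$. It requires only entrywise operations and one operator norm.

## 4 Main Results

**Assumption 1.** *(a) $X_1,\dots,X_T$ are independent $N(0,\Sigma)$ vectors, where $\Sigma$ is positive definite and $\|\Sigma\|\le M$ for a fixed $M\ge2$. (b) The latent graph has maximum degree at most $s$. (c) $C_0\log N\le s\le N/2$, where $N\ge2$ and $C_0$ is a sufficiently large absolute constant.*

**Assumption 2.** *(a) The variables $A_{ij}$, $i<j$, are mutually independent, and $A_{ij}\sim Q_{L_{ij}}$. (b) The leakage is at most $\iota$.*

**Remark:** Assumption 1(c) forces $N$ to exceed a large absolute constant. Assumption 2(a) concerns the network on its own, which therefore has the same distribution at every value of $\iota$.

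Let $\mathfrak M(\iota)$ be the infimum of the numbers $r$ for which some estimator $\widehat\Sigma(X,A)$ satisfies $P(\|\widehat\Sigma-\Sigma\|>r)\le1/5$ for all $(\Sigma,L)$ and all joint laws obeying both assumptions. The estimator may know $(s,M,Q_0,Q_1,\iota)$. In (1), the first term of the inner minimum is read as $\infty$ if $R^2=0$ or $\iota=\infty$.

### 4.1 The Minimax Rate

**Theorem 1.** *Under Assumptions 1 and 2, with probability at least $4/5$,*

$$
\|\widehat\Sigma^*-\Sigma\|\le C\min\left\{1,\sqrt{N/T},\ \rho_p,\ \rho_w\right\}.
$$

**Theorem 2.** *Under Assumption 1(c), for all $Q_0,Q_1$, all $\iota\in[0,\infty]$ and all $T\ge1$, we have $\mathfrak M(\iota)\ge c\,\Psi$.*

**Corollary 1.** *Under Assumption 1(c), $c\,\Psi\le\mathfrak M(\iota)\le C\,\Psi\log N$. If in addition $\log N\le\iota\le sR^2(1-R^2)$, then*

$$
\mathfrak M(\iota)\asymp\min\left\{1,\ \sqrt{\frac NT},\ \sqrt{\frac sT\left(1+\iota\,\frac{1-R^2}{R^2}\right)}\right\}.
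$$

**Remark:** Suppose that $s^2\le\min(N,T)$ and $R^2\le1/2$, and ignore logarithms. The error is $s/\sqrt T$ without a network, and the network divides it by

$$
\max\left\{1,\sqrt{sR^2/(1+\iota)}\right\}.
$$

A network of moderate or low quality therefore improves the rate precisely when $sR^2$ is much larger than $1+\iota$. Theorem 2 applies to all estimators, including those that rank neighbors or combine several networks.

**Remark:** Theorem 2 says that the selection bias cannot be corrected. The proof compares two situations for each asset. In the first, its links have small positive covariances, and some links with large sample covariances receive ambiguous network entries. In the second, its covariances vanish, and some non-links with equally large sample covariances receive the same ambiguous entries. The two situations produce almost the same data.

### 4.2 Binary Networks

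Let $A_{ij}\in\{0,1\}$, with false positive probability $\varrho_0$ and false negative probability $\varrho_1$. Then $f=N\varrho_0$ is roughly the number of false links per asset.

**Corollary 2.** *Suppose that Assumption 1(c) holds, that $\varrho_0,\varrho_1\le1/4$, and that $f\ge\max(s\varrho_1,C_0\log N)$.*

*(i) Under independence, $\mathfrak M(0)\le C\sqrt{(s+f\log N)/T}$.*

*(ii) Fix $\zeta\in(0,1/2)$. If $s\le\min(N,T)^{1/2-\zeta}$ and $N\le T^{1/\zeta}$, then for large $N$, with constants that also depend on $\zeta$,*

$$
\mathfrak M(\infty)\asymp\sqrt{\frac sT}+\min(f,s)\sqrt{\frac{\log N}T}.
$$

*This rate is attained by (2) with $\omega(a)=a$ if $f\le s$, and with $\omega=0$ otherwise.*

**Remark:** Independent false links enter the bound through $\sqrt f$, and dependent ones through $f$. In the setting of (ii), the rule of Ge et al. (2026) is rate optimal when $f\le s$. When $f\ge s$, no use of the network improves on the rate of plain thresholding.

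### 4.3 Limits of Data-Driven Safeguards

Ge et al. (2026) use cross-validation to switch off an unhelpful network. The next theorem limits every rule of this kind. Its second experiment does not impose Assumption 2.

**Theorem 3.** *Suppose that $C_0\log N\le s\le N^{1/10}$ and $s\log N\le\sqrt T$, and let $\delta=c\,s\sqrt{\log N/T}$ for a small absolute constant $c$. For large $N$, there exist a prior on matrices satisfying Assumption 1 and $\|\Sigma-\mathbf I\|\ge2\delta$, and a randomized map $\phi$ from samples to graphs of maximum degree at most $s$, such that the following two laws of $(X,A)$ are within $1/10$ in total variation:*

1. *$\Sigma$ is drawn from the prior, and $A$ is its exact off-diagonal support.*
2. *$\Sigma=\mathbf I$, and $A=\phi(X)$.*

*Consequently, suppose that an estimator has error below $\delta$ with probability at least $4/5$ whenever Assumption 1 holds and it is given the exact support. Then in the second experiment its error exceeds $\delta$ with probability at least $7/10$.*

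**Remark:** The premise asks only that a perfect network improve on the order of the thresholding bound. At $\Sigma=\mathbf I$, plain thresholding has error $O_P(\sqrt{\log N/T})$, so the loss is a factor of order $s$. This is a worst-case statement. It does not show that any particular empirical network is contaminated.

## 5 Conclusion

For sparse Gaussian covariance matrices and networks with independent entries, the value of a network is determined up to a logarithm by its $R^2$ and its leakage. Accuracy alone does not determine it, and the data cannot always reveal the dependence. This supports building the network from a period that precedes the returns. If the network uses only past information and later returns are independent of that information, the leakage is zero.

We have not closed the logarithmic gap in general. The calibrated weights require $Q_0$ and $Q_1$, and we do not treat their estimation, serially dependent returns, or link probabilities that vary with the size of the correlation.

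# Appendix

## A Proofs

We use standard concentration inequalities (Vershynin, 2018), standard inequalities between divergences (Tsybakov, 2009), and the following two results.

**(F1)** Let $D$ be a symmetric $N\times N$ matrix with independent centered entries on and above the diagonal. If $|D_{ij}|\le\beta$ and $\max_i\sum_jED_{ij}^2\le u$, then $E\|D\|\le C(\sqrt u+\beta\sqrt{\log N})$. This follows from Theorem 1.1 of Bandeira and van Handel (2016) by Gaussian symmetrization and Bernstein's inequality for the row norms.

**(F2)** For a fixed symmetric matrix $K$ and an independent copy $X'$ of the Gaussian sample, $E\|K\circ(S-\Sigma)\|\le(2/T)\,E\|K\circ\sum_tX_t'X_t^\intercal\|$ (Levina and Vershynin, 2012, Proposition 3.1).

Subscripts $0$ and $1$ on moments refer to $Q_0$ and $Q_1$. Since $E_{\bar Q}\,p(1-p)=\epsilon(1-\epsilon)(1-R^2)$,

$$
E_0\,p=\epsilon(1-R^2),\qquad E_1(1-p)=(1-\epsilon)(1-R^2). \tag{3}
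$$

Hence $E_0w=0$ and $E_1w=1$. Also $\operatorname{Var}_{\bar Q}w=\epsilon(1-\epsilon)/R^2$, so the law of total variance gives

$$
s\operatorname{Var}_1w+(N-s)\operatorname{Var}_0w=(1-\epsilon)v,\qquad\text{whence}\qquad \operatorname{Var}_1w\le\frac vs,\quad\operatorname{Var}_0w\le\frac vN. \tag{4}
$$

### A.1 Proof of Theorem 1

The first lemma contains the whole effect of leakage. It rests on a self-normalized exponential inequality of the type in Delyon (2009), modified so that its variance term separates the two datasets.

**Lemma 1.** *Let Assumption 2 hold. Let $D_{ij}=D_{ij}(X,A_{ij})$ and $Z_{ij}=Z_{ij}(X)$ be symmetric arrays with $D_{ii}=0$. Suppose that for every $x$, the function $D_{ij}(x,\cdot)$ has mean zero and finite variance $\nu_{ij}(x)$ under $Q_{L_{ij}}$. Put $V_{ij}=D_{ij}^2+\nu_{ij}(X)\exp(Z_{ij}^2/2)$. Then for every $u>0$,*

$$
P\Big(\|D\circ Z\|>C\sqrt{u(\iota+\log N)},\ \ \max_j\sum_iV_{ij}\le u\Big)\le\frac1N .
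$$

*Proof.* Assume that $\iota<\infty$, and put $K=\iota+\log N$ and $G=D\circ Z$. The function $y\mapsto e^{yz-y^2/2}$ has second derivative $e^{z^2/2}\{(z-y)^2-1\}e^{-(z-y)^2/2}\le e^{z^2/2}$. Therefore

$$
e^{yz-y^2/2}\le1+yz+\tfrac12y^2e^{z^2/2}.
$$

Fix coefficients $\theta_{ij}$ on the unordered pairs within a set $\mathcal J$, and let $\Lambda=\sum(\theta_{ij}G_{ij}-\theta_{ij}^2V_{ij}/2)$. Under $P_X\otimes P_{A_{\mathcal J}}$, condition on $X$ and apply the last inequality with $y=\theta_{ij}D_{ij}$ and $z=Z_{ij}$. This gives $Ee^\Lambda\le1$. By Markov's inequality, Cauchy–Schwarz and Definition 2, under the true law,

$$
P(\Lambda>x)\le\exp\{(\iota|\mathcal J|-x)/2\}. \tag{5}
$$

Let $\mathcal N$ be the set of vectors in the unit ball with coordinates in $(4N)^{-1}\mathbb Z$. It is a $1/4$-net, so $\|G\|\le2\max_{z\in\mathcal N}|z^\intercal Gz|$. For $z\in\mathcal N$, rank the coordinates by decreasing magnitude. Let $I_l$ contain the indices with ranks in $[2^l,2^{l+1})$, and let $a_l=\max_{i\in I_l}|z_i|$. Monotonicity gives $\sum_l2^la_l^2\le2$. Moreover,

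$$
z^\intercal Gz=2\sum_lG_l,\qquad G_l=\sum_{i\in I_l}\ \sum_{j\text{ ranked before }i}z_iz_jG_{ij}.
$$

Let $\lambda=\sqrt{K/u}$. For each $l$ with $a_l>0$, apply (5) to the coefficients $\pm\lambda z_iz_j/a_l^2$ on the pairs appearing in $G_l$. They are determined by the sign and by the positions and values of fewer than $2^{l+1}$ coordinates, so there are at most $N^{C2^l}$ such arrays. Take $x=C'K2^l$ with $C'$ large. A union bound shows that, with probability at least $1-1/N$, for all $z$ and $l$,

$$
|G_l|\le\frac{C'K2^la_l^2}{\lambda}+\frac\lambda2\sum_{i\in I_l}\sum_jz_j^2V_{ij}.
$$

If $\max_j\sum_iV_{ij}\le u$, summing over $l$ gives $|z^\intercal Gz|\le4C'K/\lambda+\lambda u\le C\sqrt{uK}$. □

**Lemma 2.** *Let Assumption 1 hold with $\log N\le T$. Let $\Gamma$ be a fixed graph of maximum degree at most $d$, where $1\le d\le N$. Let $F=F(X)$ be symmetric with $|F_{ij}|\le|S_{ij}-\sigma_{ij}|$. For a constant $C_2$ depending only on $M$, one can write $F=C_2T^{-1/2}(Z'+Z'')$ on $\Gamma$, with $Z',Z''$ symmetric functions of $X$, so that with probability at least $1-2/N$, for all $j$,*

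$$
\sum_{i:\,ij\in\Gamma}\exp(Z_{ij}'^2/2)\le Cd,\qquad\sum_{i:\,ij\in\Gamma}Z_{ij}''^2\le C\log N.
$$

*Proof.* Regressing the other series on series $j$ gives

$$
(S_{ij}-\sigma_{ij})_{i\ne j}=(S_{jj}/\sigma_{jj}-1)(\sigma_{ij})_{i\ne j}+\sqrt{S_{jj}/T}\;g,
$$

where $g$ is centered Gaussian with covariance at most $M\mathbf I$. With probability at least $1-1/N$, we have $|S_{jj}/\sigma_{jj}-1|\le C\sqrt{\log N/T}$ for all $j$. On that event and for large $C_2$, the array $Z=\sqrt TF/C_2$ satisfies $|Z_{ij}|\le\beta_i+|g_i'|$, where $\|\beta\|^2\le\log N$ and $g'=g/\sqrt{8M}$.

For an integer $l\ge0$, the function $\{\sum_{i:\,ij\in\Gamma}(|g_i'|-l)_+^2\}^{1/2}$ is 1-Lipschitz in $g'$, and its second moment is at most $Cde^{-2l^2}$. By Gaussian concentration and a union bound, outside a further event of probability $1/N$,

$$
\sum_{i:\,ij\in\Gamma}(|Z_{ij}|-l)_+^2\le C(de^{-2l^2}+\log N)\qquad\text{for all }j\text{ and }0\le l\le N. \tag{6}
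$$

Let $l_0$ be the least nonnegative integer with $de^{-2l_0^2}\le\log N$. Let $Z'$ be $Z$ clipped to $[-l_0,l_0]$, and let $Z''=Z-Z'$. The second claim is (6) at $l_0$. For $l<l_0$, (6) shows that at most $Cde^{-2l^2}$ neighbors of $j$ have $|Z_{ij}|\ge l+1$. The first sum is therefore at most $de^{1/2}+Cd\sum_{l\ge0}e^{-2l^2+(l+2)^2/2}\le Cd$. □

The third lemma bounds the error when $L$ is known. Its proof adapts the moment comparison in Section 2 of Bandeira and van Handel (2016).

**Lemma 3.** *Under Assumption 1 with $s\le T$, $E\|(L+\mathbf I)\circ(S-\Sigma)\|\le C\sqrt{s/T}$.*

*Proof.* Apply (F2), and add independent Gaussian vectors to both samples to raise their covariance to $M\mathbf I$. By Jensen's inequality, the expectation is at most $(2M/T)E\|Y\|$, where $Y=(L+\mathbf I)\circ GG'^\intercal$ and $G,G'$ are independent standard Gaussian $N\times T$ matrices.

Let $q=\lceil\log N\rceil$ and $r=s+q$. Expand $E\operatorname{tr}(YY^\intercal)^q$ over closed walks of length $2q$ in the bipartite graph with matrix $L+\mathbf I$. Each walk contributes a nonnegative amount that depends only on its shape, that is, on which of its row indices coincide and which of its column indices coincide. A shape with $h$ vertices has at most $N(s+1)^{h-1}$ realizations in this graph. It has at least $(s+1)^h$ realizations in the complete $r\times r$ bipartite graph. Therefore

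$$
E\|Y\|^{2q}\le Nr\,E\|G_rG_r'^\intercal\|^{2q},
$$

where $G_r,G_r'$ are independent standard Gaussian $r\times T$ matrices. Given $G_r'$, the product has the law of $\tilde G(G_r'G_r'^\intercal)^{1/2}$, with $\tilde G$ a standard Gaussian $r\times r$ matrix. The $L^{2q}$ norms of $\|\tilde G\|$ and $\|G_r'\|$ are at most $C\sqrt r$ and $C\sqrt{T+r}$. Hence $E\|Y\|\le C\sqrt{sT}$. □

*Proof of Theorem 1.* If $s\ge T$, then $\widehat\Sigma^{\rm safe}=0$, the error is at most $M+2C_1$, and the minimum in the theorem equals one. Assume now that $s<T$. We use a bounded number of events. Each fails with probability $O(1/N)$, or with probability at most $1/100$ by Markov's inequality, so the total failure probability is below $1/5$.

With probability at least $1-1/N$, $\max_{ij}|S_{ij}-\sigma_{ij}|\le\tau$. Soft thresholding then removes every non-link, and

$$
\widehat\Sigma^\omega-\Sigma=(L+\mathbf I)\circ(S-\Sigma)+D^\omega\circ\operatorname{clip}(S), \tag{7}
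$$

where $D^\omega_{ij}=\omega(A_{ij})-L_{ij}$ and $D^\omega_{ii}=0$. Lemma 3 bounds the first term by $C\sqrt{s/T}$.

*Posterior weights.* Let $|D^p|$ denote the entrywise absolute value. The second term of (7) has norm at most $\tau\||D^p|\|$. By (3), the row sums of $E|D^p|$ are at most $2m$. The entries of $|D^p|$ lie in $[0,1]$, so (F1) gives

$$
E\||D^p|\|\le2m+C(\sqrt m+\sqrt{\log N})\le C(m+\sqrt{\log N}). \tag{8}
$$

Thus $\|\widehat\Sigma^p-\Sigma\|\le C\rho_p$. Since also $E\|S-\Sigma\|\le C\sqrt{N/T}$ for $N\le T$, we obtain $\|\widehat\Sigma^{\rm safe}-\Sigma\|\le C_1\rho$.

*Calibrated weights.* Put $D=D^w$ and $u=v+b^2\log N$. The entries of $D$ are independent, centered and bounded by $b$, and (4) bounds their variances. Bernstein's inequality gives $\max_j\sum_iD_{ij}^2\le Cu$. Write $\operatorname{clip}(S)=\operatorname{clip}(\Sigma)+F$, so that $|F_{ij}|\le|S_{ij}-\sigma_{ij}|$.

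The matrix $D\circ\operatorname{clip}(\Sigma)$ depends on $A$ alone. By (F1), its norm is at most $C\tau\sqrt u\le C\sqrt{u\log N/T}$.

Apply Lemma 2 to the links with $d=s$ and to the non-links with $d=N$. This gives $F=C_2T^{-1/2}(Z'+Z'')$ off the diagonal. Now apply Lemma 1 twice.

- For the pair $(D,Z')$, the row sums of $V$ are at most $Cu+(v/s)Cs+(v/N)CN\le Cu$.
- For the pair consisting of $D\circ Z''$ and the all-ones array, we have $V_{ij}\le3b^2Z_{ij}''^2$, so the row sums are at most $Cb^2\log N\le Cu$.

Hence $\|D\circ F\|\le C\sqrt{u(\iota+\log N)/T}$, and $\|\widehat\Sigma^w-\Sigma\|\le C\rho_w$.

*Combination.* If $\widehat\Sigma^*=\widehat\Sigma^w$, its error is also at most $3C_1\rho$. Otherwise the error of $\widehat\Sigma^w$ exceeds $C_1\rho$, which bounds the error of $\widehat\Sigma^{\rm safe}$. In both cases the error of $\widehat\Sigma^*$ is at most $C\min(\rho,\rho_w)$. □

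### A.2 Proof of Theorem 2

Let $n=\lfloor N/2\rfloor$ and $k=\min(n/2,T)$. In the next statement, $Q_*$ is the distribution of an ambiguous network entry.

**Proposition 1.** *There are absolute constants $c_0,c>0$ with the following property. Let $C_0\log N\le d\le\min(s,k)$, $\mu>0$ and $\xi=e^{\mu^2}-1$. Let $Q_*$ be a probability distribution, and suppose that*

*(i) $\min(1,\mu)\,Q_*\le\min\{Q_1,(N/d)Q_0\}$ pointwise;*

*(ii) $d^2\xi\le c_0k$;*

*(iii) either $\iota=\infty$, or $\mu\le1$ and $\xi\{d\,\chi^2(Q_*\|Q_1)+(d^2/N)\chi^2(Q_*\|Q_0)\}\le c_0(1+\iota)$.*

*Then $\mathfrak M(\iota)\ge c\,d\mu/\sqrt T$.*

*Proof.* **Step 1: the prior.** Take disjoint blocks $I_1,I_2$ of $n$ assets each. Any remaining asset is independent standard normal. Link each pair in $I_1\times I_2$ independently with probability $\eta=d/(16n)$, and link no other pair. Draw independent fair bits $\gamma_j\in\{0,1\}$ for $j\in I_2$. Let $\sigma=c_1/\sqrt T$ for a small absolute constant $c_1$, and set

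$$
B_{ij}=\sigma\mu\gamma_jL_{ij},\qquad\Sigma=\begin{pmatrix}\mathbf I&B\\B^\intercal&\mathbf I\end{pmatrix}.
$$

Let $\mathcal E$ be the event that all degrees in the two blocks lie in $[d/32,d]$. Chernoff's inequality gives $P(\mathcal E^c)\le1/10$. On $\mathcal E$, condition (ii) gives $\|B\|\le\sigma\mu d\le1/2$, so $(\Sigma,L)$ is admissible.

**Step 2: a coupling for one pair.** Let $\varphi$ be a probability density on $\mathbb R$, let $0\le h\le\varphi$ have integral $\theta<1$, and let $Q\ge\theta Q_*$ be a probability distribution. The measure

$$
\Pi(\varphi,h,Q)=h\otimes Q_*+(\varphi-h)\otimes\frac{Q-\theta Q_*}{1-\theta}
=\varphi\otimes Q+\frac{h-\theta\varphi}{1-\theta}\otimes(Q_*-Q)
$$

has marginals $\varphi$ and $Q$, and

$$
\chi^2(\Pi\,\|\,\varphi\otimes Q)\le(1-\theta)^{-2}\,\chi^2(Q_*\|Q)\int h^2/\varphi. \tag{9}
$$

Let $\varphi_\gamma$ be the $N(\gamma\mu,1)$ density and $\Delta_\gamma=(\varphi_\gamma-\varphi_{1-\gamma})_+$. Both $\Delta_0$ and $\Delta_1$ have the same integral $t<1$, and $t\le\mu/2$. Also $\int\Delta_\gamma^2/\varphi_{\gamma'}\le\xi$ for all $\gamma,\gamma'$.

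Put $\kappa=k/n\le1/2$ and $r=\eta/\{(1-\eta)\kappa\}$, so that $r\le d/(8k)\le1/8$. Let $h_\gamma$ be $\min\{\Delta_\gamma,\varphi_0/(2r)\}$ plus the multiple of $\varphi_0$ that brings its integral to $t$. Using $h_\gamma\le\Delta_\gamma+t\varphi_0$ and $(x-y)_+\le x^2/(4y)$, we obtain

$$
rh_\gamma\le\tfrac34\varphi_0,\qquad\int h_\gamma^2/\varphi_0\le4\xi,\qquad\int|h_\gamma-\Delta_\gamma|\le r\xi. \tag{10}
$$

Let $Q_c$ be $\min\{Q_*,Q_0/(2\kappa)\}$ plus the multiple of $Q_0$ that makes it a probability distribution. Then

$$
\kappa Q_c\le Q_0,\qquad rt\,Q_*\le Q_c,\qquad\chi^2(Q_*\|Q_c)\le2+2\kappa\,\chi^2(Q_*\|Q_0). \tag{11}
$$

The middle inequality follows from $rt\le1$, $2\kappa r\le d/N$ and (i).

Given $(L,\gamma)$, generate triples $(C_{ij},Y_{ij},A_{ij})$ independently over $I_1\times I_2$ as follows.

- For a link, set $C_{ij}=1$ and draw $(Y_{ij},A_{ij})$ from $\Pi(\varphi_{\gamma_j},\Delta_{\gamma_j},Q_1)$.
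- For a non-link, with probability $\kappa$ set $C_{ij}=1$ and draw $(Y_{ij},A_{ij})$ from $\Pi(\varphi_0,rh_{1-\gamma_j},Q_c)$.
- For the remaining non-links, set $C_{ij}=Y_{ij}=0$ and draw $A_{ij}$ from $(Q_0-\kappa Q_c)/(1-\kappa)$.

These are probability measures by (i), (10) and (11). All other network entries are independent draws from $Q_0$. Assumption 2(a) holds exactly. Given $(L,\gamma)$ and all the $C_{ij}$, the variables $Y_{ij}-\mu\gamma_jL_{ij}$ with $C_{ij}=1$ are independent standard normal.

We call this the *coupled scheme*. The *reference scheme* replaces each $\Pi$ by the product of its marginals.

**Step 3: the returns.** Let $\Xi$ be an independent standard Gaussian $T\times n$ matrix, which gives the returns of block $I_1$. For $j\in I_2$, let $\Xi_j$ consist of the columns of $\Xi$ with $C_{ij}=1$, and let $Y_j$ be the corresponding vector of the $Y_{ij}$. Let $\mathcal G_j=\{\sigma^2\|\Xi_j\|^2\le1/2\}$. With independent $g_j\sim N(0,\mathbf I_T)$, put

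$$
U_j=\begin{cases}\sigma\Xi_jY_j+(\tfrac12\mathbf I-\sigma^2\Xi_j\Xi_j^\intercal)^{1/2}g_j&\text{on }\mathcal G_j,\\ \Xi B_{\cdot j}+g_j/\sqrt2&\text{otherwise.}\end{cases}
$$

Given $(L,\gamma)$, $\Xi$ and all the $C_{ij}$, the vectors $U_j-\Xi B_{\cdot j}$ are independent $N(0,\mathbf I/2)$ in either case.

Given $(L,\gamma)$, let $W$ be independent of everything else, with $T$ independent rows distributed as $N(0,\frac12\mathbf I-1_{\mathcal E}B^\intercal B)$. The returns of block $I_2$ are $U+W$. For every $(L,\gamma)$ in $\mathcal E$, the rows of $X=(\Xi,U+W)$ are then exactly independent $N(0,\Sigma)$ vectors.

The expected number of columns of $\Xi_j$ is at most $n\eta+k\le2T$. Hence $E\|\Xi_j\|^2\le CT$, and we can fix $c_1$ so that $P(\mathcal G_j^c)\le1/1000$.

**Step 4: leakage.** If $\iota=\infty$, we use the coupled scheme and there is nothing to check. Otherwise, fix $(L,\gamma)$ in $\mathcal E$. Under the reference scheme, the computation in Step 3 remains valid given $A$, so $X$ and $A$ are independent.

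For one pair, consider the $\chi^2$ divergence of the coupled triple from the reference triple. By (9)–(11), the sum of these divergences over a column $j$ is at most

$$
4d\xi\,\chi^2(Q_*\|Q_1)+Cn\kappa r^2\xi\{1+\kappa\chi^2(Q_*\|Q_0)\}\le Cc_0(1+\iota), \tag{12}
$$

where we used (ii) and (iii). The variables $(C_{ij},Y_{ij})$ have the same law in both schemes, so columns whose network entries are not observed contribute nothing. By independence of the triples and data processing, the left side in Definition 2 is at most $Cc_0(1+\iota)|\mathcal J|$.

If $\iota\ge1$, we use the coupled scheme, which is admissible for small $c_0$. If $\iota<1$, we use the reference scheme, which has zero leakage.

**Step 5: the data say little about $\gamma$.** Average over $L_{ij}$ and condition on $\gamma_j=\gamma$. In the coupled scheme, the law of a triple on $\{C_{ij}=0\}$ does not depend on $\gamma$. On $\{C_{ij}=1\}$, it is $(1-\eta)\kappa$ times

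$$
r(\Delta_\gamma+h_{1-\gamma})\otimes Q_*+r\min(\varphi_0,\varphi_1)\otimes\frac{Q_1-tQ_*}{1-t}+(\varphi_0-rh_{1-\gamma})\otimes\frac{Q_c-rtQ_*}{1-rt}.
$$

Compare $\gamma=0$ with $\gamma=1$, using the subadditivity of $H^2$ over sums of measures and (10).

- The first terms differ by at most $2r^2\xi$ in $L^1$, and hence in $H^2$.
- The second terms coincide.
- In the third terms, both densities are at least $\varphi_0/4$, so $H^2\le r^2\int(h_1-h_0)^2/\varphi_0\le8r^2\xi$.

Given $\gamma_j$, the $n$ triples of column $j$ are independent. The two laws of the column therefore satisfy $H^2\le10kr^2\xi\le c_0$. When $\iota<1$ and the reference scheme is used, (12), the inequality $H^2\le\chi^2$ and the triangle inequality for $H$ give $H^2\le Cc_0$ instead. The mutual information between a fair bit and an observation is at most $H^2$ of the two conditional laws. So the triples of column $j$ carry at most $Cc_0$ nats about $\gamma_j$.

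The columns are independent given $\Xi$. On $\mathcal G_j$, the vector $U_j$ is a randomization of $\Xi$ and the triples of column $j$. Consequently

$$
\mathrm{MI}(\gamma;\Xi,U,A)\le n\,(Cc_0+1/1000).
$$

Since $W$ is conditionally independent of these variables given $(L,\gamma)$, observing it adds at most $\mathrm{MI}(L,\gamma;W)$. Bounding this by the mean Kullback–Leibler divergence from a sample of $N(0,\mathbf I/2)$ gives

$$
\mathrm{MI}(L,\gamma;W)\le2T\,E\|B^\intercal B\|_F^2\le Cn\,\frac{\mu^4}T\Big(d^2+\frac{d^4}n\Big)\le Cc_0n.
$$

The second inequality holds because degrees are $\mathrm{Bin}(n,\eta)$ and numbers of common neighbors are $\mathrm{Bin}(n,\eta^2)$. The third uses (ii), $\mu^2\le\xi$ and $\mu^4\le2\xi$. For small $c_0$, we conclude that $\mathrm{MI}(\gamma;X,A)\le n/200$.

**Step 6: from bits to the operator norm.** The bits are independent, so $\sum_j\mathrm{MI}(\gamma_j;X,A)\le n/200$. By Pinsker's and Jensen's inequalities, any estimate of $\gamma$ gets an expected fraction of at least $0.45$ of the bits wrong. Hence, with probability at least $0.35-0.1=1/4$, the event $\mathcal E$ holds and at least $n/10$ bits are wrong.

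Given $\widehat\Sigma$, estimate $\gamma_j$ by the indicator of $(\widehat\Sigma\mathbf 1_{I_1})_j>\sigma\mu d/64$. On $\mathcal E$, the number $(\Sigma\mathbf 1_{I_1})_j$ is zero if $\gamma_j=0$ and at least $\sigma\mu d/32$ if $\gamma_j=1$. Each wrong bit thus gives a coordinate of $(\widehat\Sigma-\Sigma)\mathbf 1_{I_1}$ of magnitude at least $\sigma\mu d/64$. Since $\|\mathbf 1_{I_1}\|=\sqrt n$, some admissible law has $\|\widehat\Sigma-\Sigma\|\ge\sigma\mu d/(64\sqrt{10})$ with probability at least $1/4$. □

**Remark:** The construction allows zero covariances on links, but this is not essential. Replace $\Sigma$ by $\Sigma_\delta=\Sigma+\delta L$ and $X_t$ by $\Sigma_\delta^{1/2}\Sigma^{-1/2}X_t$. The leakage is unchanged, $L$ becomes the exact support, and the joint law converges in total variation as $\delta\downarrow0$.

*Proof of Theorem 2.* First take $L$ to be a fixed star with center $1$ and $s$ leaves, and take $A$ independent of $X$. By the Varshamov–Gilbert bound, there are at least $e^{s/8}$ unit vectors $z$ supported on the leaves with mutual distances at least one. The matrices $\mathbf I+\delta(e_1z^\intercal+ze_1^\intercal)$ are $\delta$-separated. For $\delta\le1/2$, their sample distributions have Kullback–Leibler divergence at most $T\delta^2$ from that of $\mathbf I$. Fano's inequality with $\delta=c\min(1,\sqrt{s/T})$ gives

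$$
\mathfrak M(\iota)\ge c\min(1,\sqrt{s/T}). \tag{13}
$$

This proves the theorem if $R^2=1$. It also does so if $s>k$, because $\Psi\le C\sqrt{k/T}$ always.

Otherwise, let $Q_*$ be proportional to $p(1-p)\bar Q$. Then

$$
\frac{Q_*}{Q_1}=\frac{1-p}{(1-\epsilon)(1-R^2)}\le\frac{2s}m,\qquad\frac{Q_*}{Q_0}=\frac p{\epsilon(1-R^2)}\le\frac Nm .
$$

Since $p-\epsilon=R^2(w-\epsilon)$, (4) gives $\chi^2(Q_*\|Q_1)\le4s/v$ and $\chi^2(Q_*\|Q_0)\le N/v$. If $R^2=0$, both divergences vanish. Apply Proposition 1 with

$$
d=s,\qquad\mu=\frac{c'}s\min\left\{\sqrt{v(1+\iota)},\ m,\ \sqrt k\right\}
$$

for a small $c'$. Then $\mu\le c'm/s\le1$, which gives (i) and $\xi\le2\mu^2$. Condition (ii) follows from $s\mu\le c'\sqrt k$. The left side in (iii) is at most $10\mu^2s^2/v\le10c'^2(1+\iota)$. The resulting bound and (13) together give $\mathfrak M(\iota)\ge c\Psi$. □

### A.3 Proof of Corollaries 1 and 2

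*Corollary 1.* The lower bounds are Theorem 2. For the upper bound, note first that $\rho_p\le C\sqrt{\log N}\,(\sqrt s+m)/\sqrt T$, since $s\ge\log N$. This suffices unless $v(1+\iota)<m^2$. In that case $mR^2>1$, so $b^2\le R^{-4}=v/(mR^2)\le v$. Hence $\rho_w\le C\log N\,\{\sqrt s+\sqrt{v(1+\iota)}\}/\sqrt T$.

If $\log N\le\iota\le mR^2$, then $b^2\log N\le v$, so $\rho_w\le C\sqrt{(s+v\iota)/T}$. Also $v\iota\le m^2$, so $\Psi$ has the order stated in the corollary. □

*Corollary 2.* For a binary network, unbiasedness forces $w(a)=(a-\varrho_0)/(1-\varrho_0-\varrho_1)$. Thus $b\le2$, and (4) gives $v\le16f$. Part (i) follows from Theorem 1.

For the upper bound in (ii), use (7) and Lemma 3. With $\omega(a)=a$, the row sums of $E|D^\omega|$ are at most $2f$, and the argument for (8) bounds the second term of (7) by $C\tau f$. With $\omega=0$, that term is at most $\tau\|L\|\le\tau s$.

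For the lower bound, apply Proposition 1 with $Q_*=Q_1$, $d=\min(f,s)$ and $\mu^2=\zeta\log\min(N,T)\ge\zeta^2\log N$. Condition (i) holds because $d\le N\varrho_0\le N(1-\varrho_0)$. For large $N$, we have $d\le k$ and $d^2\xi\le\min(N,T)^{1-\zeta}\le c_0k$. Condition (iii) holds because $\iota=\infty$. Combining the conclusion with (13) completes the proof. □

### A.4 Proof of Theorem 3

Let $n=\lfloor N^{2/5}\rfloor$ and fix a set $J$ of $n$ assets. Among the other assets, form $n$ disjoint groups of equal size $q\ge N/(4n)$. Choose one asset uniformly from each group, and call the resulting set $I$. Link each pair in $I\times J$ independently with probability $\eta=s/(16n)$.

Let $\mathcal E$ be the event that all degrees in $I\cup J$ lie in $[s/32,s]$ and that any two assets in $J$ have at most four common neighbors. By Chernoff's inequality and a union bound,

$$
P(\mathcal E^c)\le4ne^{-s/128}+n^2(s^2/n)^5\to0.
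$$

Let $\mu^2=(\log N)/10$ and $a=\mu/\sqrt T$. Let $B$ be $a$ times the adjacency matrix between $J^c$ and $J$, and let $\Sigma$ have identity diagonal blocks and off-diagonal block $B$. The prior is the law of $\Sigma$ given $\mathcal E$. On $\mathcal E$, $as/32\le\|B\|\le as\le1/2$. So Assumption 1 holds, and $\|\Sigma-\mathbf I\|\ge2\delta$ for a small $c$.

Let $\bar P$ be the resulting law of $X$, and let $P_0$ be its law under $\Sigma=\mathbf I$. Primes denote an independent copy of the unconditioned construction. Integrating the product of two Gaussian likelihood ratios gives

$$
1+\chi^2(\bar P\|P_0)=P(\mathcal E)^{-2}\,E\big[1_{\mathcal E}1_{\mathcal E'}\det(\mathbf I-BB'^\intercal)^{-T}\big].
$$

The matrix $BB'^\intercal$ vanishes outside the rows $I$ and the columns $I'$. The determinant is therefore unchanged if we replace it by its principal submatrix $G$ on $I_0=I\cap I'$. Since $\|G\|\le1/4$, the power series of the logarithm gives

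$$
-\log\det(\mathbf I-G)\le\operatorname{tr}G+\|G\|_F^2 .
$$

On $\mathcal E'$, the matrix $B'^\intercal B'$ has diagonal entries at most $a^2s$ and off-diagonal entries at most $4a^2$. Each row of $B$ has at most $s$ nonzero entries on $\mathcal E$. Using $s\log N\le\sqrt T$, we get

$$
T\|G\|_F^2\le5Ta^4s^2|I_0|\le|I_0|.
$$

Now drop the indicators. Given $I$ and $I'$, the variable $T\operatorname{tr}G$ is $\mu^2$ times a $\mathrm{Bin}(n|I_0|,\eta^2)$ variable. Its exponential moment is at most $\exp(|I_0|n\eta^2e^{\mu^2})\le e^{|I_0|}$, because $s^2e^{\mu^2}\le N^{3/10}$. Finally, $|I_0|\sim\mathrm{Bin}(n,1/q)$, so

$$
1+\chi^2(\bar P\|P_0)\le P(\mathcal E)^{-2}\exp(e^2n/q)\to1.
$$

Let $\phi(x)$ be a draw from the posterior distribution of the support given $X=x$. The conditional law of $A$ given $X$ is then the same in the two experiments. Their total variation distance equals that between $\bar P$ and $P_0$, which is at most $1/10$ for large $N$.

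For the last assertion, an error below $\delta$ in the first experiment implies $\|\widehat\Sigma-\mathbf I\|>\delta$. This event has probability at least $4/5$ in the first experiment, and hence at least $7/10$ in the second. □
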